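# Max-min fair modular flows on fixed paths in smoothed polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-min fair allocation of integral flows to demands with fixed paths is NP-hard. In this paper it is shown that the hardness does not survive a small random perturbation of the link capacities. Consider an arbitrary routing with $D$ demands, $E$ links and at most $\Delta$ demands per link. Let the capacities be independent random integers, none of which takes any single value with probability above $1/\sigma$. We give an exact, branching version of waterfilling whose expected running time is polynomial when $\sigma\ge DE(\Delta+2)^6$, however large the capacities are. Unless NP = RP, no bound of the form $\mathrm{poly}(D)E^{1-\varepsilon}$ suffices. If $\Delta$ and the path lengths are bounded by constants, a case that is still NP-hard, then a polylogarithmic $\sigma$ is enough for a polynomial-time local search to find and certify an optimum with high probability. The linear programming algorithm of Nilsson and Pióro is shown to be exact with probability at least $1-DE(\Delta+2)^3/\sigma$.

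**Keywords:** Max-min fairness, Modular flows, Smoothed analysis, Integer programming

## 1 Introduction

This paper deals with the exact computation of Max-Min Fair (MMF) bandwidth allocations when each demand has a fixed path and bandwidth comes in indivisible modules. Continuous flows are allocated by waterfilling [2]. With modular flows, a full link has to give its last few modules to some demands and deny them to others, and this choice affects all links that fill up later.

Nilsson and Pióro [1] proved the modular problem NP-hard. They also gave an algorithm based on linear programming, which was exact on all their random instances but can fail. Sarkar and Tassiulas [3] had earlier shown NP-hardness for discrete layers in multicast networks, and gave a polynomial algorithm for a weaker notion of fairness. Frank and Murota obtained exact polynomial algorithms for M-convex sets [4] and single-commodity flows [5], but general fixed-path constraints have neither structure. Smoothed analysis [6] has been applied to integer programs with perturbed coefficients, where polynomial smoothed complexity is tied to pseudo-polynomial solvability [7, 8]. Integer programs are also known to be polynomially solvable for almost all right-hand sides if the subdeterminants are bounded by a constant [9, 10]. The present problem is strongly NP-hard and has unbounded subdeterminants. We know of no earlier polynomial guarantee for its exact solution under an arbitrary routing.

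We prove such a guarantee, assuming randomness only in the low-order digits of the capacities. The reason it holds is that only *ties*, that is, links filling up at nearly the same flow level, force a search. The results are as follows.

- For every routing, $O(\log (DE))$ independent random low-order bits per capacity make the problem solvable exactly in expected polynomial time (Theorem 2).
- The linear dependence of the required noise on the number of links cannot be reduced to $E^{1-\varepsilon}$ unless NP = RP (Theorem 1).
- Under noise of polynomial size, with high probability the optimal solutions correspond to the bases of a partition matroid and the algorithm of [1] finds one (Theorem 3).
- If the path lengths and the number of demands per link are bounded by constants, $O(\log\log D)$ random bits per capacity suffice, with high probability (Theorem 4).

Two general techniques are borrowed. Bounding a probability by reconstructing the random input from a short transcript is in the spirit of Moitra and O'Donnell [11]. Confining a search to small connected sets is in the spirit of Beck [12].

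### 1.1 Notation

Edges (links) are indexed by $e=1,\dots,E$ and demands by $d=1,\dots,D$. Edge $e$ has an integer capacity $c_e\ge1$, measured in modules, and $S_e$ is the set of demands whose paths use it. All paths and all sets $S_e$ are non-empty. We let $\Delta$ be an upper bound on $|S_e|$, and $L$ an upper bound on the number of edges of a path.

The load of an allocation vector $x$ on $e$ is $\ell_e(x)=\sum_{d\in S_e}x_d$. The vector is *feasible* if $\ell_e(x)\le c_e$ for all $e$, and it *saturates* $e$ if $\ell_e(x)=c_e$. Allocation vectors are non-negative and, unless otherwise stated, integral. We write $x\wedge t$ for the vector with entries $\min(x_d,t)$, and $\mathbf 1_d$ for the unit vector of demand $d$. A vector given on a subset of the demands is extended by zeros.

### 1.2 Problem description

An Optimal Integral Solution (OIS) is a feasible vector that, when sorted in non-decreasing order, is lexicographically maximal. The Optimal Continuous Solution (OCS) is defined in the same way over real vectors.

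As in the distribution approach of [13], put $N_s(x)=|\{d:x_d\ge s\}|$. We call $x'$ *better than $x$ at level $s$* if $N_s(x')>N_s(x)$ and $N_r(x')=N_r(x)$ for all $r<s$. A feasible vector is an OIS exactly when no feasible vector is better at any level.

A feasible vector with entries at most $t$ is *$t$-optimal* if no feasible vector is better at a level $s\le t$. If $x$ is an OIS, then $x\wedge t$ is $t$-optimal for every $t$. If $x$ is $t$-optimal and $s\le t$, then $x\wedge s$ is $s$-optimal. A $t$-optimal vector with no entry equal to $t$ is an OIS.

### 1.3 The assumption of perturbed capacities

The capacities are called *$\sigma$-spread* if they are independent, finitely supported, and $\Pr[c_e=v]\le1/\sigma$ for all $e$ and $v$. For example, an adversary may choose the routing and nominal capacities, after which a uniformly random number of modules from $\{0,\dots,\sigma-1\}$ is added independently to each edge. The task is to solve the resulting instance exactly.

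Our bounds on $\sigma$ do not depend on the size of the capacities, so the relative perturbation may be exponentially small. On the other hand, the model requires capacities that range over at least $\sigma$ values. In particular, the small instances tested in [1] are outside the range of our probability bounds. Running times count arithmetic operations, including integer division, on numbers of polynomial length.

## 2 Some properties of the optimal integral solution

The following is a truncated form of Property 4 in [1].

**Property 1.** Let $x$ be feasible, let $x\wedge t$ be $t$-optimal, and let $x_d<t$. Then the path of $d$ contains an edge that is saturated by $x$ and on which no entry of $x$ exceeds $x_d+1$.

*Proof.* The vector $(x\wedge(x_d+1))+\mathbf 1_d$ is better than $x$ at level $x_d+1\le t$, so it is infeasible. Hence $x\wedge(x_d+1)$ saturates an edge of the path. Since $x$ is feasible, the two vectors agree on that edge. □

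Such an edge is called a *bottleneck* of $d$ in $x$. Despite this resemblance to the continuous case, an OIS cannot in general be found near the OCS, even after a perturbation.

**Example 1.** Take demands $p_0'$ and $p_i,q_i$ for $0\le i\le n$, where $n\ge1$. Edge $e_0$ carries $p_0$ and $p_0'$, and edge $f_0$ carries $q_0$. For $i\ge1$, edge $e_i$ carries $p_{i-1},q_{i-1},p_i$, and edge $f_i$ carries $p_{i-1},q_{i-1},q_i$. The paths are completed by private edges of very large capacity. Let $e_i$ and $f_i$ have any capacities in $[10^iM,2\cdot10^iM]$, where $M\ge1$, and let $c_{e_0}$ be odd.

An edge of index $i+1$ is too large to be a bottleneck of a demand of index $i$. So all $e_i$ and $f_i$ are saturated, both in the OCS and in every OIS. The difference $\delta$ between these solutions satisfies $|\delta_{p_0}|=1/2$, $\delta_{q_0}=0$ and $\delta_{p_i}=\delta_{q_i}=-\delta_{p_{i-1}}-\delta_{q_{i-1}}$. Thus $|\delta_{p_n}|=2^{n-2}$.

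## 3 Computational complexity

Large capacities do not by themselves make the problem easier, since adding $t|S_e|$ to every $c_e$ just adds $t$ to every entry of every OIS. Nor does too small a perturbation.

**Theorem 1.** *Fix $a\ge0$ and $0<\varepsilon<1$. Suppose that an algorithm running in time polynomial in $D$, $E$ and $\log\sigma$ finds an OIS with probability at least $2/3$ whenever $\Delta=2$, $\sigma\ge D^aE^{1-\varepsilon}$, and the capacities are independent and uniform on $\{1,\dots,\sigma\}$. Then NP = RP.*

*Proof.* INDEPENDENT SET is NP-complete for cubic graphs [14]. Given a cubic graph with $n$ vertices, introduce a demand for each vertex. For each pair of adjacent vertices, introduce $R$ edges used by exactly these two demands. As in [1], string the $3R$ edges of each demand into a path, here by means of private two-edge connections. Then $D=n$ and $E\le8nR$.

Choose $\sigma=\lceil(8n^{a+2})^{1/\varepsilon}\rceil$ and $R=n\sigma$. The instance has polynomial size, and $\sigma\ge D^aE^{1-\varepsilon}$. Draw the capacities at random. The probability that some adjacent pair shares no edge of capacity 1 is at most $(3n/2)\exp(-n)\le1/6$. If every adjacent pair shares such an edge, then the feasible vectors are exactly the incidence vectors of independent sets, and an OIS is a largest one. So a maximum independent set is obtained with probability at least $1/2$. Since independence can be checked, NP ⊆ RP. □

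With $R=1$ and unit capacities, the same construction shows that the unperturbed problem is NP-hard for $\Delta=2$ and $L=7$.

## 4 An algorithm

The algorithm raises a water level and processes each edge shortly before it fills up. It fixes flows only to within one module, and postpones the choice of which demands get the extra module. If an edge is processed well apart from all others, the level at which it stops its demands can be computed. Otherwise this level is guessed.

### 4.1 The search tree

A *node* is a sequence of *processed* edges, divided into consecutive *groups*. Each group is labeled *single* or *tied*. Each processed edge has an *alarm time* $a_e$ and a *stop level* $h_e\in\{a_e,\dots,a_e+\Delta\}\cup\{\infty\}$. Put
$$b_d=\min\{h_e: e\text{ processed},\ d\in S_e\},$$
with $\min\emptyset=\infty$, and call $d$ *frozen* if $b_d<\infty$. The alarm time of an unprocessed edge is
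$$a_e=\min\{t\in\mathbb Z_{\ge0}:\ c_e-\ell_e(b\wedge t)\le\Delta\}.\tag{1}$$
It is recorded when the edge is processed, and is not changed afterwards.

Let $F_j$ be the set of demands frozen by the first $j$ groups, and let $B_j=F_j\setminus F_{j-1}$ be the *block* of group $j$. We define sets $Y_j$ of vectors on $F_j$, starting from $Y_0=\{0\}$.

If group $j$ is single, it consists of one edge $e$, and $B_j$ is the set of previously unfrozen demands on $e$. We put
$$T_j=c_e-\min_{z\in Y_{j-1}}\ell_e(z),\qquad h_e=\lceil T_j/|B_j|\rceil-1.\tag{2}$$
Then $Y_j$ consists of all $z+w$ such that $z\in Y_{j-1}$ attains the minimum in (2), and $w\in\{h_e,h_e+1\}^{B_j}$ has sum $T_j$.

If group $j$ is tied, consider all $z+w$ that respect the capacities of the edges in the group, where $z\in Y_{j-1}$ and $w$ is a vector on $B_j$ with $w_d\in\{b_d,b_d+1\}$. Then $Y_j$ consists of the best of these.

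In both cases all members of $Y_j$ have the same sorted vector. The sets $Y_j$ are never listed explicitly.

**Algorithm 1.** Starting from the empty node, do the following at every node. Return the best vector reported.

1. Let $e$ be the unprocessed edge with the least alarm time $a'$, taking the lowest index among equals. Put $a'=\infty$ if no edge is left. Let $a$ be the alarm time of the last processed edge.
2. Suppose that the node is non-empty and $a'\le a+\Delta+1$. If the current group is single, abandon the node. If it is tied, append $e$ to it, creating one child for each of the $\Delta+2$ stop levels.
3. Otherwise *close* the current group $j$ (at the empty node $j=0$, and there is nothing to check). Abandon the node if the group is tied but has only one edge, if one of its edges carries an unfrozen demand, or if $Y_j=\emptyset$. If the node survives, proceed as follows.
   - If $a'=\infty$, report a member of $Y_j$.
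   - If $a'<\infty$, open a new group with $e$. Create $\Delta+2$ tied children, one for each stop level. Also create one single child, provided that the value (2) is an allowed stop level.

Processing $e$ leaves $b\wedge a_e$ unchanged, so alarm times do not decrease along a branch. Every frozen demand has $b_d\le a+\Delta$. The edge that opens a group carries an unfrozen demand. For the first group this is clear. For later groups it follows from $\ell_e(b\wedge a')>\ell_e(b\wedge(a'-1))$ and $a'>a+\Delta$. Thus blocks are non-empty, and a node has at most $D$ groups.

Suppose that group $j$ has been closed, and let $t=a+\Delta+1<a'$. The processed edges carry only demands of $F_j$, and the members of $Y_j$ respect their capacities. Moreover:

(∗) A vector with entries in $\{b_d,b_d+1\}$ on $F_j$, and equal to $t+1$ elsewhere, leaves at least one spare module on every unprocessed edge.

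Indeed, such a vector exceeds $b\wedge t$ by at most one in each entry, and $b\wedge t$ leaves more than $\Delta$ spare modules by (1). If $a'=\infty$, then all demands are frozen, since an unfrozen one would give some unprocessed edge a finite alarm time. Hence every reported vector is feasible.

### 4.2 Correctness

**Property 2.** Every OIS $x^*$ belongs to the final set $Y_j$ of some node that reports a vector.

*Proof.* Put $h_e^*=\max_{d\in S_e}x_d^*-1$ if $x^*$ saturates $e$, and $h_e^*=\infty$ otherwise. Let $b_d^*$ be the least $h_e^*$ on the path of $d$. Property 1 gives
$$b_d^*\le x_d^*\le b_d^*+1 .$$
Define $a_e^*$ by (1), with $b^*$ in place of $b$. Two facts follow.

(a) $a_e^*\le h_e^*$. For a saturated edge, $b^*\wedge h_e^*$ equals $b^*$ on $S_e$, and $\ell_e(b^*)\ge c_e-\Delta$.

(b) If $a_e^*<\infty$, then $b_d^*\le a_e^*+\Delta$ for all $d\in S_e$, because $\ell_e(b^*)\le c_e$. If $e$ is also saturated, then $h_e^*\le\max_{d\in S_e}b_d^*\le a_e^*+\Delta$.

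Process the edges with finite $a_e^*$ in the order of $a_e^*$ and then of index, and give them the stop levels $h_e^*$. If $a'$ is the least $a_e^*$ of an unprocessed edge, then (a) gives $b\wedge a'=b^*\wedge a'$. So Step 1 selects the same edges with the same alarm times. Form groups as the algorithm does, and label a group single exactly when it has one edge.

Consider the moment when group $j$ ends, and let $t=a+\Delta+1$. By (b), all demands on the edges of the group are frozen. The frozen demands have $b_d=b_d^*$ and $x_d^*\le t$. All others have $x_d^*\ge a'\ge t+1$. We show by induction that the sequence so far is a node of the tree and that $x^*|_{F_j}\in Y_j$.

If the group is tied, $x^*|_{F_j}$ is among the vectors from which $Y_j$ is selected. A better one, extended by $t+1$, would be feasible by (∗) and better than $x^*$. So $x^*|_{F_j}\in Y_j$.

Let the group be single, with edge $e$. This edge freezes a demand, so it is saturated. Suppose that some $z\in Y_{j-1}$ has a smaller load on $e$ than $x^*|_{F_{j-1}}$ has. Take $z$ on $F_{j-1}$, take $x^*$ on $B_j$, take $t+1$ elsewhere, and add one module to some $d\in B_j$. This vector respects $e$ and the earlier edges, and it respects the unprocessed edges by (∗). It is better than $x^*$ at level $x_d^*+1\le t+1$, which is a contradiction.

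So $x^*$ attains the minimum in (2), and its sum on $B_j$ is $T_j$. Its entries on $B_j$ lie in $\{h_e^*,h_e^*+1\}$. The value $h_e^*+1$ occurs on $S_e$, and it must occur on $B_j$, because all entries on $F_{j-1}$ are below $a_e$. Hence (2) yields $h_e^*$, and $x^*|_{F_j}\in Y_j$. □

### 4.3 Running time

**Property 3.** A node with $k$ edges in tied groups can be handled in $\mathrm{poly}(D,E)(\Delta+1)^k$ operations.

*Proof.* Write vectors on $F_j$ as $b+y$, with $y\in\{0,1\}^{F_j}$. Let $Z_j$ be the set of those that respect the capacities of the tied edges and have sum $T_i$ on the block of each single group $i\le j$.

Attach to each group $i$ a list of objectives to be minimized, all affine in $y$. A single group with edge $e$ has one objective, the load on $e$ from $F_{i-1}$. A tied group has the objectives $-\sum\{y_d:d\in B_i,\ b_d=s\}$, for the values $s$ of $b$ on $B_i$ in increasing order. Concatenate the lists in the order of the groups.

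Restriction to $F_{j-1}$ maps $Z_j$ into $Z_{j-1}$. It follows by induction that $Y_j$ is non-empty exactly when the lexicographic minimum over $Z_j$ exists and reproduces the values found for the first $j-1$ groups. In that case $Y_j$ is the set of minimizers. The minimum in (2) is obtained by appending $\ell_e$ to the objectives for $Z_{j-1}$.

Each minimization is done by dynamic programming over the demands, taken block by block. A state consists of the partial sums of $y$ on the $k$ tied edges and, for a single group, on the current block. For each state we keep a partial solution with lexicographically least objective vector. There are at most $(\Delta+1)^{k+1}$ states and at most $D+1$ objectives. □

**Theorem 2.** *Algorithm 1 returns an OIS for every instance. For every routing, if the capacities are $\sigma$-spread with $\sigma\ge DE(\Delta+2)^6$, its expected number of operations is polynomial in $D$ and $E$.*

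*Proof.* Correctness follows from Property 2 and the feasibility of all reported vectors.

Call a processed edge a *follower* if it is not the first in its group. The *offset* of a processed edge is $h_e-a_e$. The *description* of a node consists of:

- its length;
- for each follower, in order of processing, its index, its group number and its offset;
- the offset of the first edge of each group that has a follower;
- if the last edge opens a group, the label of that group and, if it is tied, the offset.

Closed groups without followers are single. So, for given capacities, a description fits at most one node. The number of descriptions with $q$ followers is at most
$$(E+1)(\Delta+3)\bigl(DE(\Delta+2)^2\bigr)^q .$$

Fix a description with $q$ followers, and condition on the capacities of all other edges. We reconstruct the node edge by edge, revealing the capacity of a follower only when it is processed.

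When a new group is due, its first edge is not a follower. It is therefore the edge that Step 1 selects among the unprocessed non-followers, and we can identify it. Its stop level is given by the description or by (2), which involves known capacities only.

When a follower $e$ is due, let $a$ be the preceding alarm time. The alarm time of $e$ lies in $[a,a+\Delta+1]$, so for $a\ge1$,
$$\ell_e\bigl(b\wedge(a-1)\bigr)+\Delta<c_e\le\ell_e\bigl(b\wedge(a+\Delta+1)\bigr)+\Delta .$$
For $a=0$ we have $1\le c_e\le\Delta(\Delta+2)$. In both cases $c_e$ is confined to at most $\Delta(\Delta+2)$ values, determined by what has been revealed. Consequently
$$\Pr[\text{the description fits a node}]\le\bigl(\Delta(\Delta+2)/\sigma\bigr)^q.\tag{3}$$

A node with $q$ followers has at most $2q+1$ tied edges. By Property 3, the expected total work is at most
$$\mathrm{poly}(D,E)\sum_{q=0}^{E}\left(\frac{DE(\Delta+2)^2\cdot\Delta(\Delta+2)\cdot(\Delta+1)^2}{\sigma}\right)^{q},$$
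and every term of the sum is at most 1. □

## 5 The linear programming algorithm

The algorithm of [1] solves, for $k=1,2,\dots$, the linear program
$$P_k:\qquad\tau_k=\min\sum_d u_{kd}$$
subject to $u_{ld}\ge l-x_d$ for $l\le k$, to $\sum_du_{ld}\le\lceil\tau_l\rceil$ for $l<k$, to the capacity constraints, and to $x,u\ge0$. It takes vertex solutions, and stops when $\max_dx_d<k$ or $k=\max_ec_e$. It is shown in [1] that the output is an OIS if it happens to be integral. We now give a condition under which this must happen.

Call an instance *separated* if no node in the tree of Algorithm 1 contains a follower.

**Theorem 3.** *An instance with $\sigma$-spread capacities is separated with probability at least $1-DE(\Delta+2)^3/\sigma$. For a separated instance, the OISs are the vectors $b+y$, where $b$ is fixed and $y$ ranges over the incidence vectors of the bases of a partition matroid. Moreover, the algorithm of [1] returns an OIS.*

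*Proof.* If the instance is not separated, some node has as its only follower its last edge, with stop level $\infty$. There are at most $DE(\Delta+2)$ descriptions of such nodes, and (3) gives the probability bound.

In a separated instance, only the branch consisting of single groups can report a vector. By Property 2, its final set $Y$ is the set of all OISs. Each $Y_j$ is described by a partition of $F_j$ into cells, with a prescribed number of extra modules in each cell. Indeed, minimizing $\ell_e$ splits each cell into its parts inside and outside $S_e$, with as few extra modules as possible inside, and the new block is one further cell. This is the asserted matroid.

Fix an OIS $x^*$. Let $h_1<h_2<\cdots$ be the stop levels of the groups, and put $g_l(x)=\sum_d\min(x_d,l)$. We prove the following claim by induction on $k$.

*If a real feasible $x$ has $g_l(x)=g_l(x^*)$ for all $l<k$, then $g_k(x)\le g_k(x^*)$. If equality holds, then $x|_{F_j}\in\operatorname{conv}Y_j$ whenever $h_j+1\le k$.*

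Let $j$ be the largest index with $h_j+1<k$, or $j=0$ if there is none. By induction $x|_{F_j}\in\operatorname{conv}Y_j$. So $F_j$ contributes the same amount for $x$ as for $x^*$, both to $g_{k-1}$ and to $g_k$. If $j$ is the last group, we are done.

Otherwise $k\le h_{j+1}+1$. For $x^*$, each demand outside $F_{j+1}$ contributes $k$ to $g_k$, and the block $B_{j+1}$ contributes $\min(k|B_{j+1}|,T_{j+1})$. By (2), the sum of $x$ on this block is at most $T_{j+1}$. The inequality follows.

Suppose that equality holds and $k=h_{j+1}+1$. Then $x\le k$ on the block, its sum there is $T_{j+1}$, and $x|_{F_j}$ attains the minimum in (2). The equality $g_{k-1}(x)=g_{k-1}(x^*)$ forces $x\ge k-1$ on the block. Hence $x|_{F_{j+1}}\in\operatorname{conv}Y_{j+1}$, and the claim is proved.

By the claim, $\tau_k=kD-g_k(x^*)$ is an integer. The optimal $x$ in $P_k$ are those with $g_l(x)=g_l(x^*)$ for all $l\le k$, and necessarily $u_{ld}=\max(l-x_d,0)$. If $k<\max_dx_d^*$, equality in the argument above forces $x_d\ge k$ on the last block, so the algorithm does not stop. If $k\ge\max_dx_d^*$, the optimal $x$ form $\operatorname{conv}Y$, on which every $u_{ld}$ is an affine function of $x$. An optimal vertex of $P_k$ therefore has $x\in Y$. □

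## 6 An algorithm for sparse networks

Theorem 1 uses long paths. In this section $\Delta,L\ge2$ are constants, and much less noise will be needed. All constants hidden in $O(\cdot)$ depend only on $\Delta$ and $L$.

**Theorem 4.** *For all fixed $\Delta$, $L$ and $\eta>0$, there are a constant $\theta$ and a deterministic polynomial-time algorithm with the following properties. On every instance with at most $\Delta$ demands per edge and at most $L$ edges per path, the algorithm either returns an OIS or reports failure. If $D\ge4$ and the capacities are $\sigma$-spread with $\sigma\ge(\log_2D)^\theta$, it reports failure with probability at most $D^{-\eta}$.*

With so little noise there can be nearly linearly many ties, and they cannot be guessed jointly. Instead we show that a large, indivisible change of a solution requires many numerical coincidences close to each other, and that such a cluster is unlikely.

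### 6.1 Exchanges and predicted edges

Two demands are *adjacent* if they share an edge. Distance and connectedness refer to this relation. Let $\Gamma_r(U)$ be the set of demands within distance $r$ of $U$, so that $|\Gamma_r(U)|\le(\Delta L)^r|U|$. An edge $e$ *meets* $U$ if $S_e\cap U\ne\emptyset$, and *lies in* $U$ if $S_e\subseteq U$. By walking around a spanning tree, one sees that the connected sets of size at most $k$ number at most $D\,2^{O(k)}$, and can be listed in time $\mathrm{poly}(D)2^{O(k)}$.

For $t\ge1$, a feasible $x$ with entries at most $t$ is *$t$-admissible* if $x\wedge(t-1)$ is $(t-1)$-optimal. An *exchange* for $x$ is another $t$-admissible vector $x'$. Its *support* $C$ is the set where $x$ and $x'$ differ. For $S\subseteq C$, let $x^S$ equal $x'$ on $S$ and $x$ elsewhere. The exchange is *irreducible* if there is no $S$ with $\emptyset\ne S\ne C$ for which $x^S$ and $x^{C\setminus S}$ are both feasible. The support of an irreducible exchange is connected.

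For every $s$,
$$N_s(x^S)+N_s(x^{C\setminus S})=N_s(x)+N_s(x').$$
Hence, if the two vectors on the left are feasible, they are both $t$-admissible, and they are both $t$-optimal if $x$ and $x'$ are. Repeated splitting partitions $C$ into *pieces* $P$ such that each $x^P$ is an irreducible exchange for $x$. If $x$ and $x'$ are $t$-optimal, then so is $x^P$, and $x'$ is a permutation of $x$ on each piece.

Put $W=\Delta+1$, $G=2W+1$ and $Q=\Delta(G+W)+W$. For feasible $x$, let
$$\alpha_e=\min\{s\in\mathbb Z_{\ge0}:\ c_e-\ell_e(x\wedge s)\le W\},$$
and call $e$ *tight* if $\alpha_e<\infty$. A tight edge satisfies
$$\alpha_e\le\max_{d\in S_e}x_d\le\alpha_e+W.\tag{4}$$
In particular, a bottleneck $e$ of $d$ has $x_d-W\le\alpha_e\le x_d+1$.

A tight edge $e$ lying in $U$ is *predicted in $(x,U)$* if some edge $f\ne e$ lying in $U$ satisfies
$$\Bigl|c_f-j\alpha_e-\sum_iv_i\Bigr|\le Q.\tag{5}$$
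Here $j$ is an integer with $1\le j\le\Delta$, and the $v_i$ are at most $\Delta$ entries of $x$ on $U$, possibly repeated, all smaller than $\alpha_e$. An edge predicted in $(x\wedge s,U)$ is also predicted in $(x,U')$ for every $U'\supseteq U$.

**Property 4.** Let $e\ne f$ lie in $U$, and let $e$ be tight. Suppose that a vector $y$ on $S_f$ has $|c_f-\ell_f(y)|\le W$ and $|\max y-\alpha_e|\le G+W$, and that its entries below $\alpha_e$ are entries of $x$ on $U$. Then $e$ is predicted. In particular, this holds if $f$ is tight and $|\alpha_e-\alpha_f|\le G$.

*Proof.* Replace a largest entry of $y$, and all entries that are at least $\alpha_e$, by $\alpha_e$. Each changes by at most $G+W$, which gives (5). For the last statement, take $y=x$ and use (4). □

For a $t$-admissible $x$, call a tight edge *late* if $\alpha_e\ge t-G$. By Property 4, at most one late edge lying in $U$ fails to be predicted in $(x,U)$.

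**Property 5.** Let $x'$ be an irreducible exchange for a $t$-admissible $x$, with support $C$ and $|C|>\Delta$. For each $s<t$, partition the set where $x\wedge s$ and $x'\wedge s$ differ into pieces, and call these the *early pieces*. Let $d\in C$, let $A$ be the union of $\Gamma_3(d)$ and the early pieces that intersect it, and let $U\supseteq\Gamma_1(A)$. Then some edge meeting $\Gamma_3(d)$ is late or is predicted in $(x,U)$.

*Proof.* Suppose not. By Property 4, every tight edge $e$ meeting $\Gamma_3(d)$ then satisfies
$$\alpha_e<t-G,\qquad|\alpha_e-\alpha_f|>G\ \text{ for all tight }f\ne e\text{ lying in }U.\tag{6}$$
Put $z=x'-x$, and write $z(S)$ for the sum of $z$ over $S$.

*Step 1: $z\le1$ on $\Gamma_3(d)$.* Suppose that $p\in\Gamma_3(d)$ has $x_p=v$ and $x_p'\ge v+2$. Then $v\le t-2$, so $p$ has a bottleneck $e$ in $x$. By (4) and (6), $s=v+2$ is less than $t$. Let $P$ be the early piece of level $s$ that contains $p$, and let $y$ equal $x'\wedge s$ on $P$ and $x\wedge s$ elsewhere. This vector is $s$-optimal and permutes $x\wedge s$ on $P$. So some $p'\in P$ has $y_{p'}=v$, and it has a bottleneck $f$ in $y$.

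We have $f\ne e$, because $p\in S_e$ and $y_p=v+2$. The entries of $y$ on $S_f$ are at most $v+1<s$, so they are entries of $x$ on $\Gamma_1(P)\subseteq U$. By Property 4, $e$ is predicted, which is a contradiction.

*Step 2: $z\ge-\Delta$ on $\Gamma_1(d)$.* If $z_p<-\Delta$, then $x_p'\le t-2$, so $p$ has a bottleneck $f$ in $x'$. Since $x'$ saturates $f$, we have $z(S_f)\ge0$. But Step 1 gives $z(S_f)<(\Delta-1)-\Delta<0$.

*Step 3: for every non-empty $S\subseteq C\cap\Gamma_1(d)$ with $|S|\le\Delta$, some tight edge $f$ has $z(S\cap S_f)\ne0$.* By irreducibility, $x^S$ or $x^{C\setminus S}$ violates some edge $f$. Their loads on $f$ are $\ell_f(x)+z(S\cap S_f)$ and $\ell_f(x')-z(S\cap S_f)$, so $z(S\cap S_f)\ne0$. By Step 1, both loads are at most $\ell_f(x)+\Delta$, so $f$ is tight.

*Step 4: there is such a set $S$ on which $x'$ permutes $x$.* Step 3 with $S=\{d\}$ gives a tight edge through $d$. Thus $x_d\le t-2$ by (4) and (6), and $d$ has a bottleneck $e$ in $x$. Put
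$$\lambda=\max_{p\in S_e}x_p,\qquad B=\{p\in S_e:x_p\ge\lambda-1\},\qquad S=B\cap C.$$
Note that $d\in S$.

Every $p\in A$ with $|x_p-\lambda|\le W$ belongs to $B$. Indeed, $x_p\le\alpha_e+2W\le t-2$, so $p$ has a bottleneck $f$. This edge lies in $U$ and has $|\alpha_f-\alpha_e|\le2W+1=G$. By (6), $f=e$, and so $p\in B$.

Let $s=\lambda+2$, which is less than $t$. By Steps 1 and 2, the entries of $x'$ on $B$ lie in $[\lambda-W,\lambda+1]$. Let $P\subseteq A$ be the union of the early pieces of level $s$ that intersect $B$. Then $P\cap B=S$. On $P$, the vector $x'\wedge s$ permutes $x\wedge s$. This permutation matches the entries of $x'$ on $S$ with entries of $x$ on $P$ that are within $W$ of $\lambda$, and all of those belong to $S$. Hence $x'$ permutes $x$ on $S$.

*Step 5: a contradiction.* Among the tight edges with $z(S\cap S_f)\ne0$, choose $f$ with least $\alpha_f$. If $z(S\cap S_f)<0$, put $u=x^S$ and $u^0=x$. Otherwise put $u=x^{C\setminus S}$ and $u^0=x'$. In both cases $u$ is a permutation of the $t$-admissible vector $u^0$, and $\ell_f(u)\le c_f-1$.

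Let $p\in S_f$ attain $\mu=\max_{q\in S_f}x_q$, and put
$$w=\bigl(u\wedge(\mu+2)\bigr)+\mathbf 1_p .$$
By Step 1, $u_p\le\mu+1$. By (4) and (6), $\mu+2<t$. So $w$ is better than $u^0$ at a level below $t$, and it must violate some edge $g$. Clearly $g\ne f$.

The edge $g$ meets $S$ or contains $p$, so it lies in $\Gamma_3(d)$. Step 1 gives $\ell_g(w)\le\ell_g(x\wedge(\mu+2))+W$. Therefore $g$ is tight, with $\alpha_g\le\mu+2\le\alpha_f+G$. By (6), $\alpha_g<\alpha_f-G$. Now (4) shows that $p\notin S_g$, and the choice of $f$ shows that $z(S\cap S_g)=0$. Thus $\ell_g(w)\le\ell_g(u)=\ell_g(u^0)\le c_g$, which is a contradiction. □

### 6.2 Knots

Define the constants
$$\gamma=(\Delta L)^4,\qquad\rho=\frac1{\Delta(\Delta L)^{\gamma+3}},\qquad\kappa=2\gamma(\Delta L)^{\gamma+1},$$
and let $K\ge2\gamma$ be an integer. A *knot* of $x$ is a connected set $U$ with $|U|\le\kappa K$ such that at least $\rho K$ edges are predicted in $(x,U)$.

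For a $t$-admissible $x$ and $r\le t$, let $\mathrm{cl}_r(X)$ be the union of $X$ and all supports that intersect $X$ and belong to an irreducible exchange for some $x\wedge s$ with $1\le s\le r$. Here $x\wedge s$ is regarded as $s$-admissible.

**Property 6.** Let $x$ be $t$-admissible and have no knot. Then every irreducible exchange for $x\wedge s$, $1\le s\le t$, has a support of size less than $K$. Moreover, $|\mathrm{cl}_t(X)|=O(K)$ for every connected $X$ of size $O(K)$.

*Proof.* An edge meets $\Gamma_3(d)$ for at most $\gamma$ demands $d$. Call a support $P$ *large* if $|P|>\gamma$. Apply Property 5 to a large $P$ with $U=\Gamma_4(P)$, which is allowed since the early pieces are subsets of $P$. At most one late edge is not predicted. So, for all but at most $\gamma$ demands $d\in P$, a predicted edge meets $\Gamma_3(d)$. As $P$ is connected, every demand of $P$ is within distance $\gamma+3$ of a demand on a predicted edge. An edge is this close to at most $1/\rho$ demands. Consequently, if $V$ is any union of large supports, of any levels, then at least $\rho|V|$ edges are predicted in $(x,\Gamma_4(V))$.

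Assume that all supports of levels at most $r$ have size less than $K$, which is vacuous for $r=0$. Let $X$ be connected, with $|X|\le\gamma K$. The large supports of these levels that intersect $X$ cover fewer than $K$ demands. Otherwise some of them would have a union $V$ with $K\le|V|<2K$, and $X\cup\Gamma_4(V)$ would be a knot. The remaining supports that intersect $X$ are contained in $\Gamma_\gamma(X)$. Hence
$$|\mathrm{cl}_r(X)|\le2\gamma(\Delta L)^\gamma K.\tag{7}$$

Now suppose that $r<t$ and that a support $C$ of level $r+1$ has size at least $K$. Choose a connected $C'\subseteq C$ of size $K$, and put $U=\Gamma_1(\mathrm{cl}_r(\Gamma_3(C')))$. This set is connected, and $|U|\le\kappa K$ by (7). Apply Property 5 to every $d\in C'$. It shows that at least $K/\gamma-1\ge\rho K$ edges are predicted in $(x,U)$, so $U$ is a knot. This contradiction proves the first statement by induction on $r$.

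For the second statement, cut a walk around a spanning tree of $X$ into $O(1)$ segments of at most $\gamma K$ demands, and apply (7) to each. □

The next property is the only place in this section where randomness is used. It has to cope with the fact that $x$ depends on all the capacities, through comparisons between alternative solutions.

**Property 7.** For $\sigma$-spread capacities, the probability that some $t$-admissible vector, for some $t$, has a knot is at most $D\,K^{O(K)}\sigma^{-\rho K/3}$.

*Proof.* For each capacity vector $c$ for which the event occurs, take the least possible $t$, and choose a $t$-admissible $x$ with a knot $U$. Put $U^*=\mathrm{cl}_{t-1}(\Gamma_1(U))$. This set is connected. It has size $O(K)$, trivially if $t=1$, and otherwise by Property 6, since $x\wedge(t-1)$ has no knot.

For each predicted edge $e$, fix a relation (5), with an edge $f(e)$. Every subgraph of the graph that joins each $e$ to $f(e)$ has average degree at most two, so this graph is 3-colorable. Hence there is a set $H$ of at least $\rho K/3$ predicted edges with $f(e)\notin H$ for all $e\in H$. Call $(U^*,U,H)$ the *type* of $c$. There are at most $D\,2^{O(K)}$ types.

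Fix a type and the capacities outside $H$, and let $\mathcal S$ be the set of capacity vectors with this type and these values. It suffices to show that $|\mathcal S|\le K^{O(K)}$, since each member has conditional probability at most $\sigma^{-|H|}$.

The *history* of $c\in\mathcal S$ is the list of the following events, with their times, sorted by time and then in a fixed order:

- for each $d\in U$ with $x_d\le t-2$, the event $d$ at time $x_d$;
- for each $e\in H$, the event $(e,c_e)$ at time $\alpha_e$.

A history has length $O(K)$ and determines $c$. We show that a given initial part of a history can be continued by one event in only $K^{O(1)}$ ways.

Among the members of $\mathcal S$ whose histories continue this initial part, fix one, $c'$, whose next event has the latest time $s'$. Let $x'$ and $t'$ be its vector and level. Let $V$ be the set of entries of $x'$ on $U^*$, so that $|V|=O(K)$. Consider any such member $c$, with next event at time $s\le s'$. If $s=0$, there are $O(K)$ possible events, because $\alpha_e=0$ implies $c_e\le W$. So let $s\ge1$.

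We have $s\le t$ and $s\le t'$. All entries of $x$ or $x'$ on $U$ that are at most $s-2$ are recorded in the common initial part. Hence $x\wedge(s-1)$ and $x'\wedge(s-1)$ agree on $U$. The edges of $H$ lie in $U$, and $c$ and $c'$ agree on all other edges. Both truncated vectors are therefore feasible for both instances. Each is $(s-1)$-optimal for its own instance, so they have the same sorted vector, and both are $(s-1)$-optimal for $c$.

Partition the set where they differ into pieces. The pieces that intersect $\Gamma_1(U)$ are contained in $U^*$, and on each of them one vector permutes the other. It follows that

(†) every entry of $x$ on $\Gamma_1(U)$ that is smaller than $s-1$ belongs to $V$.

We claim that
$$c_f=js+\sum_iv_i+O(1)\tag{8}$$
for some edge $f\notin H$ meeting $U$, some integer $j$ with $1\le j\le2\Delta$, and at most $\Delta$ values $v_i\in V$.

If the next event is a demand with a bottleneck $f\notin H$, then the entries of $x$ on $S_f$ sum to $c_f$ and are at most $s+1$. Replace those that are at least $s-1$ by $s$, and apply (†) to the others.

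Otherwise the next event is an edge $e\in H$, or a demand with a bottleneck $e\in H$. In both cases $s-W\le\alpha_e\le s+1$. In the relation (5) for $e$ and $f(e)$, replace $\alpha_e$ and all $v_i\ge s-1$ by $s$, and apply (†) to the other $v_i$. This proves (8).

The capacities outside $H$ and the set $V$ are fixed, so (8) leaves $K^{O(1)}$ possibilities for $s$. There are $O(K)$ possibilities for the demand or edge in the event. If it is an edge $e$, then
$$c_e=\ell_e(x\wedge s)+O(1)=\ell_e\bigl(x'\wedge(s-1)\bigr)+O(1),$$
which leaves $O(1)$ possibilities for $c_e$. Thus there are $K^{O(1)}$ continuations, and $K^{O(K)}$ histories in all. □

### 6.3 Local search

Let $K=\max\{2\gamma,\lceil\log_2D/\log_2\log_2D\rceil\}$, so that $K^{O(K)}=D^{O(1)}$. (For $D<4$, take $K=2\gamma$.)

**Algorithm 2.** Put $x:=0$ and $t:=0$. As long as some entry of $x$ equals $t$, perform the following round. Then return $x$.

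1. Raise all entries equal to $t$ to the largest common value $T\ge t$ that keeps $x$ feasible. Put $t:=T+1$.
2. As long as some feasible $x'$ with entries at most $t$ is better than $x$ at level $t$, and differs from $x$ on a connected set of fewer than $K$ demands, put $x:=x'$.
3. If $x$ has a knot, report failure and stop.

*Proof of Theorem 4.* We show that $x$ is $t$-optimal at the start of each round. This holds initially. Since $N_s\le N_t$ for $s>t$, raising the entries in Step 1 produces a $T$-optimal vector. So $x$ is $t$-admissible for the new $t$, and it remains so during Step 2.

Suppose that $x$ has no knot in Step 3 but is not $t$-optimal. Take a $t$-optimal $x'$, and partition the support of this exchange into pieces $P$. The differences $N_t(x^P)-N_t(x)$ sum to $N_t(x')-N_t(x)>0$, so one of them is positive. By Property 6, that piece has fewer than $K$ demands. This contradicts the termination of Step 2.

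Hence a returned vector is $t$-optimal and has no entry equal to $t$, so it is an OIS. Failure occurs only if an admissible vector has a knot. By Property 7, for $\sigma\ge(\log_2D)^\theta$ this has probability at most $D^{O(1)-\theta\rho/3}$. This is at most $D^{-\eta}$ when $\theta$ is large enough.

It remains to bound the running time. In Step 2, $x'\wedge(t-1)$ permutes $x\wedge(t-1)$ on the set where $x$ and $x'$ differ. So there are at most $D\,2^{O(K)}K!=D^{O(1)}$ candidates, and there are at most $D$ improvements per round. Step 3 examines $D\,2^{O(K)}$ sets, with $K^{O(1)}$ relations (5) for each.

In every round $T=\lfloor(c_e-\sum_iv_i)/j\rfloor$ for some edge $e$, some $j$ with $1\le j\le\Delta$, and fewer than $\Delta$ entries $v_i<T$ of $x$. The numbers $N_1(x),\dots,N_T(x)$ never change afterwards, so the $v_i$ are also entries of the last vector of the run. Since $T$ increases strictly, there are at most $E\Delta(D+1)^\Delta$ rounds. □

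## 7 Conclusions

This paper has shown that the NP-hardness of max-min fair allocation of modular flows on fixed paths depends on coincidences between link capacities. For every routing, independent noise of polynomially many modules makes an exact form of waterfilling run in expected polynomial time. With high probability it also makes the linear programming algorithm of [1] exact. The required noise is linear in the number of links, up to a polynomial in the number of demands, and this exponent cannot be lowered unless NP = RP. With bounded path lengths and boundedly many demands per link, polylogarithmic noise suffices for finding a certified optimum with high probability.

We have not optimized the dependence on $D$ and $\Delta$ in Theorem 2, and the exponents in Theorem 4 are large. It remains open whether, for fixed $\Delta$ and $L$, noise of a constant number of modules is enough.
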